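# Role-Reversed Calibration without Outcome Representers: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoshino, Shinoda and Otsu (2026) identify treatment effects under selection on both potential outcomes from two selection calibrators and two outcome representers. This paper shows what survives when the representers are removed. We assume overlap, a positive outcome density on a rectangle, and independence of treatment and the two measurements given the outcomes. We treat finite-valued side-specific measurements with a continuous propensity, and Gaussian measurements with outcomes supported on the plane. In both designs, the two calibration equations force the treatment odds to factor, and they identify both marginal outcome distributions. Binary measurements suffice. An example shows that continuity cannot be dropped.

For calibrators bounded above and away from zero, we obtain minimax rates. In the finite-valued design, with a density bounded above and below on a square and unknown Lipschitz measurement probabilities of strength at least $\kappa\in[0,\kappa_0]$, the rate for the average treatment effect is exactly $\min\{n^{-1/4},(\kappa\sqrt n)^{-1}\}$. In the Gaussian design, with known measurement parameters and a tail bound, the rate for distribution functions and restricted means is $n^{-1/4+o(1)}$. If only the calibrator of the target arm is assumed, identification fails in the first design and the rate is at best logarithmic in the second.

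**Keywords:** role-reversed calibration; generalized Roy model; outcome representer; weak measurements; minimax lower bound.

## 1 Introduction

This paper asks how much of the identification argument of Hoshino, Shinoda and Otsu (2026; hereafter HSO) is needed. In their framework, treatment may depend on both potential outcomes $(Y_1,Y_0)$, and two auxiliary measurements $(S,Q)$ are observed. A calibrator $q_1(Y_1,Q)$ reweights the treated, and a calibrator $q_0(Y_0,S)$ reweights the controls. Because the observable equations do not determine the calibrators, HSO also assume a representer in each arm. For the target $\mathbb E\,\ell(Y_1)$, this is a function $b_1$ with

$$\mathbb E[b_1(S)\mid Y,Q,D=1]=\ell(Y). \tag{1}$$

The representer appears indispensable. In the shadow-variable model of D'Haultfoeuille (2010), Li, Miao and Tchetgen Tchetgen (2023) prove that a mean is identified exactly when the analogue of (1) is approximately solvable. Building on Severini and Tripathi (2012), they show that, under regularity conditions, root-$n$ estimation requires an exact solution. HSO's Theorem 17 gives the corresponding identification statement for one calibration equation. Yet (1) is demanding. With a binary measurement of $Y_1$, it holds only for a space of functions $\ell$ of dimension at most two.

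These necessity results examine one arm at a time. We show that the calibrator of the opposite arm can replace the representer, although it never enters HSO's estimator of $\mathbb E\,\ell(Y_1)$. Under the measurement model of Section 2, we obtain three sets of results.

1. In a finite-valued design and a Gaussian design, both with overlap, the two calibration equations force the log odds of treatment to be additive in $Y_1$ and $Y_0$ (Theorem 1).
2. The two equations then identify the propensity and both marginal distributions, with no representer and no completeness condition (Theorem 2). This can fail if the propensity is allowed to jump (Proposition 1).
3. Over the bounded classes defined in Section 4, we determine the rate of estimation and the cost of deleting the opposite calibrator (Theorems 3–6 and Table 1).

**Table 1: Minimax risk for $\mathbb E\,\ell(Y_1)$ without representers, over the classes of Section 4.**

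| Measurements and target | $q_1$ only | $q_1$ and $q_0$ |
|---|---|---|
| Finite-valued, strength $\kappa\le\kappa_0$; bounded, monotone, nonconstant $\ell$ | not identified | $\min\{n^{-1/4},(\kappa\sqrt n)^{-1}\}$ |
| Gaussian; distribution function | at least $c(\log n)^{-1/2}$ | $n^{-1/4+o(1)}$ |
| Gaussian; uncensored restricted mean survival time | at least $c(\log n)^{-1}$ | $n^{-1/4+o(1)}$ |

The closest rate result we know is that of Bennett et al. (2023). They estimate the least-norm solution of a linear instrumental-variable equation at rate $n^{-1/4}$ under an assumed source condition. We borrow from that literature the device of testing an equation against a source element. Here the equation is nonlinear, the source structure follows from the opposite arm, and the solution recovered is the causal one. Park, Richardson and Tchetgen Tchetgen (2024) use a proxy for one potential outcome to identify the effect on the treated.

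The factorization theorem draws on two further sources. The link between Gaussian unbiasedness and entire functions goes back at least to Stefanski (1989), and McCaffrey, Lockwood and Setodji (2013) study unbiased inverse-probability weights under measurement error. Role reversal makes the odds entire in one variable and their reciprocal entire in a different variable. We handle this with classical techniques for separately analytic functions (Siciak, 1969). The finite-valued case uses Rosenlicht's (1961) theorem on units.

Section 2 states the model and Section 3 treats identification. Sections 4 and 5 give the upper and lower bounds. Two technical proofs appear in the Appendix.

## 2 Model and calibration framework

We observe $n$ independent copies of $O=(D,Y,S,Q)$, where $Y=DY_1+(1-D)Y_0$. Covariates are held fixed throughout. The target is $\mu_1=\mathbb E\,\ell(Y_1)$ for a known function $\ell$. Write

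$$\pi(Y_1,Y_0)=\mathbb P(D=1\mid Y_1,Y_0),\qquad \omega=\pi/(1-\pi).$$

*Overlap* means that $\pi$ is bounded away from zero and one.

**Assumption 1 (Measurement model).** *The pair $(Y_1,Y_0)$ has a density that is positive on a product $I_1\times I_0$ of open intervals and zero elsewhere. Given $(Y_1,Y_0)$, the variables $D,S,Q$ are independent, and $0<\pi<1$.*

**Assumption 2 (Two calibrators).** *There are square-integrable $q_1(Y_1,Q)$ and $q_0(Y_0,S)$ such that*

$$\mathbb E[q_1(Y_1,Q)\mid Y_1,Y_0]=1/\omega,\qquad \mathbb E[q_0(Y_0,S)\mid Y_1,Y_0]=\omega. \tag{2}$$

Under Assumption 1, this is exactly HSO's Assumption 2; see their Appendix A.3. The *kernels* $K_1$ and $K_0$ are the conditional laws of $S$ and $Q$ given $(Y_1,Y_0)$. We study two designs.

**Design F (Finite-valued measurements).** The measurements take finitely many values, $K_t$ depends only on $y_t$, and $\pi$ is continuous. We write $K_tg(y)=\sum_jg(j)K_t(j\mid y)$.

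**Design G (Gaussian measurements).** Here $I_1=I_0=\mathbb R$ and

$$S=Y_1+\rho Y_0+\sigma\xi_1,\qquad Q=Y_0+\sigma\xi_0,$$

where $\sigma>0$ and $\xi_1,\xi_0$ are independent standard normal variables, independent of $(D,Y_1,Y_0)$. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density.

Design F is the continuous-outcome counterpart of HSO's Lemma 4. Design G contains the measurement equations of their Section 5 ($\rho=0$) and Appendix A.14 ($\rho\ne0$). When $\rho\ne0$, $S$ need not be a shadow variable for $Y_1$.

**Remark 1 (Direct effects of the measurements).** HSO also allow the propensity to depend on $(S,Q)$, which Assumption 1 excludes. In a natural case, their own equations imply this exclusion. Suppose that $S\perp Q\mid(Y_1,Y_0)$, that $1+q_t>0$, and that the full propensity $p$ is monotone in $s$ and in $q$. Their first equation reads

$$\int p(y_1,y_0,s,q)\{1+q_1(y_1,q)\}K_0(dq\mid y_1,y_0)=1.$$

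Subtracting it at two values of $s$ shows that $p$ does not depend on $s$, almost surely. Their second equation removes $q$ in the same way.

**Remark 2 (Representers are scarce).** In design F, (1) says $\ell=K_1b_1$, which confines $\ell$ to a finite-dimensional space. In design G, injectivity of Gaussian convolution turns (1) into $(b_1*\phi_\sigma)(y_1+\rho y_0)=\ell(y_1)$. Hence $\ell$ must be analytic if $\rho=0$ and constant if $\rho\ne0$.

## 3 Identification

We first describe the selection rules for which both calibrators can exist.

**Theorem 1 (Factorization of the odds).** *Suppose Assumptions 1 and 2 hold.*

*(i) In design F, $\omega(y_1,y_0)=a(y_1)/w(y_0)$ for some positive functions $a,w$.*

*(ii) In design G, $\omega(y_1,y_0)=e^{cy_1y_0}a(y_1)/w(y_0)$ almost everywhere, for some positive $a,w$ and a constant $c$. Under overlap, $c=0$.*

*Proof.* Part (ii) is proved in Appendix A. For (i), we use the following theorem of Rosenlicht (1961); see also Jaffe (1996). A nowhere-vanishing regular function on a product of two irreducible complex affine varieties is a product of nowhere-vanishing regular functions on the factors.

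Define two maps into the same finite-dimensional complex space:

$$\Phi(x)=\big((K_1(s\mid x))_s,(q_1(x,q))_q\big),\qquad \Psi(y)=\big((q_0(y,s))_s,(K_0(q\mid y))_q\big).$$

Let $\beta$ and $\beta'$ be the bilinear pairings of the first and second blocks. By (2), at $(\Phi(x),\Psi(y))$ we have $\beta=\omega(x,y)$ and $\beta\beta'=1$ for almost every $(x,y)$.

Let $\mathsf X$ be the smallest Zariski-closed set that contains $\Phi(x)$ for almost every $x$. It exists because such sets are closed under finite intersection and satisfy the descending chain condition. Define $\mathsf Y$ from $\Psi$ in the same way.

For almost every $y$, the polynomial $(\beta\beta')(\cdot,\Psi(y))-1$ vanishes at almost every $\Phi(x)$, and hence on $\mathsf X$. The same argument in the second variable gives $\beta\beta'=1$ on $\mathsf X\times\mathsf Y$.

Let $A_k$ and $B_l$ be the preimages of the finitely many irreducible components of $\mathsf X$ and $\mathsf Y$. By Rosenlicht's theorem, $L=\log\omega$ is almost everywhere a function of $x$ plus a function of $y$ on each $A_k\times B_l$.

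Consequently, for almost every $(x,x')\in A_k^2$, the function $L(x,\cdot)-L(x',\cdot)$ takes finitely many values off a null set. It is continuous on an interval, so it is constant. For any $y,y'$, the continuous function $L(\cdot,y)-L(\cdot,y')$ is therefore almost everywhere constant on each $A_k$. It too is constant, so $L$ is additive. □

**Remark 3 (Calibration restricts selection).** HSO's Remark 1 presents calibration as a condition on the measurements rather than on treatment choice. In these two designs it restricts treatment choice sharply. For example, if $\pi$ is a continuous function of the gain $y_1-y_0$, additivity makes it logistic in the gain. In design G with overlap, it must then be constant.

The next result shows that factorization is enough for identification, whatever the kernels are.

**Theorem 2 (Identification from the two calibrators).** *Let $P$ and $P'$ satisfy Assumptions 1 and 2, with the same kernels and the same law of $O$. Suppose that $P$ satisfies overlap and $\omega=a(y_1)/w(y_0)$. Then $\omega'=\omega$ almost everywhere, and each $Y_t$ has the same marginal law under $P$ and $P'$.*

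*Proof.* The law of $O$ determines $I_1$ and $I_0$, so the two outcome laws have the same null sets. Since the kernels agree, the equations (2) for $(q_1,q_0,\omega)$ and for $(q_1',q_0',\omega')$ hold under both laws. By overlap and Fubini's theorem, we may take $a,w$ positive and bounded.

Consider the observable statistic

$$T=D\,a(Y)(q_1'-q_1)(Y,Q)+(1-D)\,w(Y)(q_0'-q_0)(Y,S).$$

Each of its four terms is integrable under the common law of $O$. Let $\tilde\pi,\tilde\omega$ be the propensity and odds of either law. Using $a=w\omega$, the conditional mean of $T$ given $(Y_1,Y_0)$ under that law is

$$\tilde\pi a\Big(\frac1{\omega'}-\frac1\omega\Big)+(1-\tilde\pi)w(\omega'-\omega)=\frac{(1-\tilde\pi)w}{\omega'}(\omega'-\omega)(\omega'-\tilde\omega).$$

This vanishes under $P'$. Hence

$$0=\mathbb E_PT=\mathbb E_P\big[(1-\pi)w(\omega'-\omega)^2/\omega'\big],$$

so $\omega'=\omega$. For bounded $\ell$, the statistic $D\{1+q_1(Y,Q)\}\ell(Y)$ now has mean $\mathbb E\,\ell(Y_1)$ under each law. The argument for $Y_0$ uses $q_0$. □

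**Corollary 1 (Representers are redundant).** *In either design, Assumptions 1 and 2 and overlap identify $\pi$ and both marginal distributions, even if the kernels are unknown.*

*Proof.* By Theorems 1 and 2, it suffices to identify the kernels. In design F, $K_1$ is the law of $S$ given $Y$ among the treated, and $K_0$ is the law of $Q$ given $Y$ among the controls. In design G, $\sigma^2=\operatorname{Var}(Q-Y\mid D=0)$. Deconvolving $(S-Y,Q)$ among the treated gives the law of $(\rho Y_0,Y_0)$ in that arm, and hence $\rho$. □

Continuity is essential in design F.

**Proposition 1 (Failure for a discontinuous propensity).** *There are two laws with the same law of $O$ and different average treatment effects that satisfy Assumptions 1 and 2, overlap, and every condition of design F except continuity of $\pi$.*

*Proof.* Divide $(-3,3)$ into the six cells $\varepsilon\cdot(i+1,i+2)$, with $i\in\{-1,0,1\}$ and $\varepsilon=\pm1$. Label the cells of $Y_1$ by $(i,\varepsilon)$ and those of $Y_0$ by $(j,\varepsilon')$. All functions below are constant on cells. Put

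$$\mathcal U=\Big\{h:\sum_{i,\varepsilon}\varepsilon h=0\Big\},\qquad \mathcal V=\Big\{h:\sum_{j,\varepsilon'}\varepsilon'h=\sum_{j,\varepsilon'}\varepsilon'jh=0\Big\}.$$

Both spaces contain the constants. A space with basis $1,h_1,\dots,h_{d-1}$ is the range of a $d$-valued kernel: take $K(s\mid\cdot)=1/d+\delta h_s$ for $s<d$, with $\delta>0$ small. Choose $K_1$ and $K_0$ with ranges $\mathcal U$ and $\mathcal V$.

Let $(c_i)=(4,-9,4)$, $(e_j)=(1,-2,1)$, and

$$g_{ij}=(2+ij)^2-\tfrac4{17}\operatorname{sgn}(c_ie_j)>0.$$

Since $\sum_ic_i(2+ij)^2=4\operatorname{sgn}(e_j)$, we have $\sum_ic_ig_{ij}=0$. For $t>0$, set

$$\gamma_{ij}=tc_ie_jg_{ij},\qquad \omega^\pm=(g_{ij}+\gamma_{ij}^2)^{1/2}\pm\varepsilon\varepsilon'\gamma_{ij}.$$

Because $\sum_i\gamma_{ij}=0$, each $\omega^\pm(\cdot,y_0)$ lies in $\mathcal U$. Because $1/\omega^\pm=\omega^\mp/g_{ij}$ and $\sum_je_j=\sum_jje_j=0$, each $1/\omega^\pm(y_1,\cdot)$ lies in $\mathcal V$. Both calibrators therefore exist for both signs.

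Define the unnormalized densities of $(Y_1,Y_0)$ on $\{D=0\}$ and $\{D=1\}$ by

$$f_0^\pm=\frac{2+ij-\omega^\mp(1+t\varepsilon')}{2\gamma_{ij}},\qquad f_1^\pm=\omega^\pm f_0^\pm.$$

As $t\to0$, the numerator tends to $2+ij-\sqrt{g_{ij}}$, which has the sign of $c_ie_j$. The densities are thus positive for small $t$. Moreover,

$$f_1^+-f_1^-=\varepsilon\varepsilon'(2+ij),\qquad f_0^+-f_0^-=\varepsilon(\varepsilon'+t).$$

The total masses agree, so one constant normalizes both laws. The first difference annihilates $\mathcal V$ in $y_0$, and the second annihilates $\mathcal U$ in $y_1$. The laws of $O$ therefore coincide.

Summing the differences over $(i,\varepsilon)$ shows that the laws of $Y_0$ agree. Summing over $(j,\varepsilon')$ shows that the densities of $Y_1$ differ by a positive multiple of $\varepsilon=\operatorname{sgn}(y_1)$. Their means differ. □

## 4 Estimation

Fix $J\ge2$ and a bound $B$. Both of the following classes consist of laws that satisfy Assumptions 1 and 2 with calibrators valued in $[1/B,B]$. This implies overlap.

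- **The class $\mathcal F(\kappa)$.** Design F holds with $I_1=I_0=(-1,1)$ and $S,Q\in\{1,\dots,J\}$. The outcome density lies in $[1/B,B]$. The functions $K_t(j\mid\cdot)$ are unknown and $B$-Lipschitz, and $\|K_tg\|_{L^2(-1,1)}\ge\kappa|g|$ for all $g\in\mathbb R^J$. The value $\kappa=0$ is allowed.
- **The class $\mathcal G$.** Design G holds with known $(\rho,\sigma)$, and $\mathbb E\exp(|Y_t|^{1/2})\le B$ for $t=0,1$.

Let $\mathcal F_1(\kappa)$ and $\mathcal G_1$ be the larger classes obtained by deleting every requirement on $q_0$. For measurable $\ell$ with $|\ell|\le1$, define

$$R_n(\mathcal P,\ell)=\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathbb E_P|\hat\mu-\mu_1(P)|.$$

Constants $c,C$ may depend on $B,J,\sigma$, and in Section 5 on $\ell$, but never on $n$ or $\kappa$. We write $Pf$ and $\mathbb P_nf$ for population and sample means, and $\|\cdot\|$ for the $L^2(P)$ norm.

Put $M=B^3$. For a pair $\theta=(u,v)$ of functions valued in $[1/M,M]$, define the following objects.

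| | $a_\theta$ | $w_\theta$ | $U_\theta$ | $V_\theta$ |
|---|---|---|---|---|
| Design F | $K_1u$ | $K_0v$ | $u(S)$ | $v(Q)$ |
| Design G | $u*\phi_\sigma$ | $v*\phi_\sigma$ | $Da_\theta(Y)+(1-D)u(S-\rho Y)$ | $v(Q)$ |

By Theorem 1, for almost every $(x_*,y_*)$ we have $\omega(x,y)=\omega(x,y_*)\omega(x_*,y)/\omega(x_*,y_*)$ almost everywhere. Hence $\omega=a_*/w_*$, where the star refers to the pair

$$u_*=q_0(y_*,\cdot+\rho y_*)/\omega(x_*,y_*),\qquad v_*=q_1(x_*,\cdot).$$

In design F, we read $\rho=0$ and divide both functions by $v_*(1)$. They remain in $[1/M,M]$, and then $v_*(1)=1$.

The estimators use a residual that couples the two arms. Define

$$r_\theta=\frac D{a_\theta(Y)}-\frac{1-D}{w_\theta(Y)},\qquad d_\theta=a_*w_\theta-a_\theta w_*,\qquad \mu(\theta)=P\Big[D\Big\{1+\frac{V_\theta}{a_\theta(Y)}\Big\}\ell(Y)\Big].$$

**Proposition 2 (Cross-arm identity).** *For every law in $\mathcal F(\kappa)$ or $\mathcal G$ and all $\theta,\theta',\theta''$,*

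$$P[r_\theta U_{\theta'}V_{\theta''}]=P\Big[\frac{d_\theta\,a_{\theta'}w_{\theta''}}{(a_*+w_*)a_\theta w_\theta}\Big]. \tag{3}$$

*Consequently,*

$$\|d_\theta\|^2\le2M^3P[r_\theta(U_*V_\theta-U_\theta V_*)],\qquad |\mu(\theta)-\mu_1|\le M^2\|d_\theta\|. \tag{4}$$

*Proof.* Given $(D,Y_1,Y_0)$, the product $U_{\theta'}V_{\theta''}$ has mean $a_{\theta'}(Y_1)w_{\theta''}(Y_0)$. Averaging over $D$ with $\pi=a_*/(a_*+w_*)$ gives (3). Subtracting two instances of (3) produces the numerator $d_\theta^2$, which gives the first inequality. The second follows from $\mu(\theta)-\mu_1=P[\pi\,\ell(Y_1)\,d_\theta/(a_\theta a_*)]$. □

### 4.1 Finite-valued measurements

Divide $(-1,1)$ into $N=\lceil\sqrt n\rceil$ equal bins. Let $\hat a_\theta(y)$ be the mean of $u(S)$ over the treated observations in the bin of $y$. Let $\hat w_\theta(y)$ be the corresponding mean of $v(Q)$ over the controls. These are evaluated only in nonempty bins. Define $\hat r_\theta$ by substituting them into $r_\theta$, and put

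$$\hat m_\theta(s,q)=\mathbb P_n[\hat r_\theta\,1\{S=s,Q=q\}].$$

Let $\hat\theta=(\hat u,\hat v)$ minimize the Euclidean norm $|\hat m_\theta|$ over $u,v\in[1/M,M]^J$ with $v(1)=1$. The estimator is

$$\hat\mu_1=\mathbb P_n\big[D\{1+\hat v(Q)/\hat a_{\hat\theta}(Y)\}\ell(Y)\big].$$

It does not use $\kappa$. The following lemma, proved in Appendix B, controls the effect of estimating the kernels.

**Lemma 1 (Binned weights).** *Uniformly over $\mathcal F(0)$ and over statistics $Z=Z(O)$ with $|Z|\le1$,*

$$\mathbb E\sup_\theta\big|\mathbb P_n[DZ/\hat a_\theta(Y)]-P[DZ/a_\theta(Y)]\big|\le Cn^{-1/2}.$$

*The same bound holds with $(1-D,\hat w_\theta,w_\theta)$ in place of $(D,\hat a_\theta,a_\theta)$.*

**Theorem 3 (Upper bound in design F).** *For every $|\ell|\le1$ and every $P\in\mathcal F(\kappa)$,*

$$\mathbb E|\hat\mu_1-\mu_1|\le C\min\{n^{-1/4},(\kappa\sqrt n)^{-1}\}.$$

*Proof.* Let $m_\theta(s,q)=P[r_\theta1\{S=s,Q=q\}]$ and $\epsilon_n=\sup_\theta|\hat m_\theta-m_\theta|$. Lemma 1 gives $\mathbb E\epsilon_n\le Cn^{-1/2}$. Since $\mathbb E[r_*\mid Y_1,Y_0,S,Q]=0$, we have $m_{\theta_*}=0$, and so $|m_{\hat\theta}|\le2\epsilon_n$. By (4),

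$$\|d_{\hat\theta}\|^2\le C\sum_{s,q}m_{\hat\theta}(s,q)\{u_*(s)\hat v(q)-\hat u(s)v_*(q)\}\le C\epsilon_n|\hat\theta-\theta_*|. \tag{5}$$

The parameter set is bounded, so $\|d_{\hat\theta}\|\le C\epsilon_n^{1/2}$.

Next, for any $\theta$ in the parameter set, let $tw_*$ be the projection of $w_\theta$ on $w_*$ in $L^2(-1,1)$. The two terms of

$$d_\theta=a_*(w_\theta-tw_*)-(a_\theta-ta_*)w_*$$

are orthogonal under Lebesgue measure on the square. The density bound and the definition of $\kappa$ give

$$\|d_\theta\|\ge c\kappa\big(|v-tv_*|+|u-tu_*|\big).$$

Since $v(1)=v_*(1)=1$, we have $|1-t|\le|v-tv_*|$. Therefore $\kappa|\theta-\theta_*|\le C\|d_\theta\|$, and (5) also yields $\|d_{\hat\theta}\|\le C\epsilon_n/\kappa$.

Finally, Lemma 1 with $Z=\ell(Y)1\{Q=q\}$ gives $\mathbb E|\hat\mu_1-\mu(\hat\theta)|\le Cn^{-1/2}$. Taking $g$ constant in the definition of the class shows that $\kappa\le1$, so this term is within the claimed bound. Now apply the second inequality in (4). □

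For fixed $\kappa>0$, every bounded marginal functional is thus estimable at rate $n^{-1/2}$. This includes the distribution function at an interior point, which has no representer under any law in $\mathcal F(\kappa)$, because $K_1b_1$ is continuous.

### 4.2 Gaussian measurements

**Theorem 4 (Upper bound in design G).** *For every $|\ell|\le1$ and $n\ge3$, $R_n(\mathcal G,\ell)\le Cn^{-1/4}\log n$.*

*Proof.* If $|u|\le M$, then $u*\phi_\sigma$ is entire and $|(u*\phi_\sigma)(x+it)|\le Me^{t^2/(2\sigma^2)}$. Its Taylor coefficients at any real point are therefore bounded by a constant. On an interval of length one, it is determined to within $1/n$ by $O(\log n)$ coefficients, each rounded to precision $c/n$.

Covering $[-\log^2n,\log^2n]$ by such intervals gives a finite set of functions $u$, valued in $[1/M,M]$, whose convolutions form a $2/n$-net in the supremum norm there. Let $\Theta$ be the set of pairs from this set, so that $\log|\Theta|\le C\log^4n$. Since $\mathbb P(|Y_t|>\log^2n)\le B/n$, some $\theta^\circ\in\Theta$ satisfies

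$$P|a_{\theta^\circ}-a_*|+P|w_{\theta^\circ}-w_*|\le C/n. \tag{6}$$

Let $\hat\theta$ minimize $\max_{\theta',\theta''\in\Theta}|\mathbb P_n[r_\theta U_{\theta'}V_{\theta''}]|$ over $\Theta$, and let $\hat\mu_1$ be the sample version of $\mu(\hat\theta)$. Let $\epsilon_n$ be the largest sampling error among all these moments and the sample versions of $\mu(\theta)$, $\theta\in\Theta$. Hoeffding's maximal inequality gives $\mathbb E\epsilon_n\le Cn^{-1/2}\log^2n$.

By (3) and (6), the population criterion at $\theta^\circ$ is at most $C/n$. At $\hat\theta$ it is therefore at most $C/n+2\epsilon_n$. Replacing $\theta_*$ by $\theta^\circ$ on the right side of the first inequality in (4) costs at most $C/n$, again by (3) and (6). Hence $\|d_{\hat\theta}\|^2\le C(\epsilon_n+1/n)$. The result follows from $|\hat\mu_1-\mu_1|\le\epsilon_n+M^2\|d_{\hat\theta}\|$. □

Both upper bounds also hold for $\mathbb E\,\ell(Y_0)$, using the weight $(1-D)\{1+U_\theta/w_\theta(Y)\}$. They therefore hold for treatment effects.

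## 5 Lower bounds

All four lower bounds compare a randomized experiment with a perturbation of its control arm. Throughout this section, $B$ exceeds a suitable absolute constant.

Fix the kernels and a density $\psi$. For $h>0$ with $\int\psi h=1$, let $P_h$ be the law under which $Y_0$ has density $\psi$ and is independent of $(D,Y_1)$, and

$$P_h(D=1,Y_1\in dy)=\tfrac12\psi(y)\,dy,\qquad P_h(D=0,Y_1\in dy)=\tfrac12\psi(y)h(y)\,dy.$$

Then $\omega=1/h(y_1)$, and $q_1=h$ is a treated calibrator. The law $P_1$, given by $h\equiv1$, is the randomized experiment. Put $S^\circ=S$ in design F and $S^\circ=S-\rho Y_0$ in design G.

**Lemma 2 (Two-point bound).** *If $P_1,P_h\in\mathcal P$ and $|\mathbb E_{P_1}[h(Y_1)\mid S^\circ]-1|\le C_0n^{-1/2}$, then*

$$R_n(\mathcal P,\ell)\ge c\,\Big|\int\ell\psi(h-1)\Big|,$$

*where $c>0$ depends only on $C_0$.*

*Proof.* The likelihood ratio of $O$ equals one on $\{D=1\}$ and $\mathbb E_{P_1}[h(Y_1)\mid S^\circ]$ on $\{D=0\}$. The chi-squared divergence of one observation is at most $C_0^2/n$, so the Kullback–Leibler divergence of the sample is at most $C_0^2$. The targets differ by $\frac12\int\ell\psi(h-1)$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. □

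The law of $Y_0$ does not depend on $h$, so every bound below also applies to the treatment effect.

To preserve the control calibrator, we use the following perturbation. Suppose that $|\chi|\le1$, $\int\psi\chi=0$, $0<\delta\le\frac12$, and $\mathbb E[g(S^\circ)\mid Y_1]=\delta\chi(Y_1)$ for some $g$ with $|g|\le\frac12$. Set $c_\delta=\int\psi/(1+\delta\chi)\in[1,2]$ and

$$h=\frac1{c_\delta(1+\delta\chi)}=1-\delta\chi+O(\delta^2), \tag{7}$$

where the remainder is uniform. Then $q_0=c_\delta\{1+g(S^\circ)\}$ is a control calibrator, and both calibrators lie in $[1/3,3]$.

**Theorem 5 (Lower bounds in design F).** *There is $\kappa_0=\kappa_0(J)>0$ with the following property. If $|\ell|\le1$ and $\int_{-1}^1y\,\ell(y)\,dy\ne0$, then for all large $n$ and all $\kappa\in[0,\kappa_0]$,*

$$R_n(\mathcal F(\kappa),\ell)\ge c\min\{n^{-1/4},(\kappa\sqrt n)^{-1}\},\qquad R_n(\mathcal F_1(\kappa),\ell)\ge c.$$

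*In $\mathcal F_1(\kappa)$ the target is not identified.*

The condition on $\ell$ holds for every nonconstant monotone function.

*Proof.* Let $\psi$ be uniform on $(-1,1)$, and let $L_j$ be the Legendre polynomials. Let $1,e_1,\dots,e_{J-1}$ be orthonormal under the uniform law on $\{1,\dots,J\}$, so that $|e_j|\le\sqrt J$. For both measurements, use

$$K(s\mid y)=\frac1J\Big\{1+\eta\sum_{j=1}^{J-1}e_j(s)L_j(y)\Big\}.$$

For $0<\eta\le\eta_0(J)$, this is a $1$-Lipschitz kernel. By orthogonality, $\|Kg\|_{L^2(-1,1)}\ge c_J\eta|g|$. Choose $\eta_0\le1$ and $c_J$ so that the same statements hold with $L_{2j}$ in place of $L_j$, and put $\kappa_0=c_J\eta_0$.

For the first bound, take

$$\eta=\max\{\kappa/c_J,\,n^{-1/4}\},\qquad g=\frac{e_1}{2\eta^2\sqrt{Jn}}.$$

Then $\eta\le\eta_0$ for large $n$, $|g|\le\frac12$, and (7) applies with $\chi(y)=y$ and $\delta=1/(2\eta\sqrt{Jn})$. Since $\mathbb E_{P_1}[Y_1\mid S]=\eta e_1(S)/3$,

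$$|\mathbb E_{P_1}[h\mid S]-1|\le C(\delta\eta+\delta^2)\le Cn^{-1/2}.$$

Also, $|\int\ell\psi(h-1)|\ge c\delta$ for large $n$. Lemma 2 gives the first bound.

For the second, use $L_{2j}$ in the kernel, with $\eta=\eta_0$ and $h(y)=1+y/2$. The kernel is even in $y$, so $\mathbb E_{P_1}[h\mid S]=1$. The two laws of $O$ coincide, while the targets differ by a nonzero constant. □

In design G we consider two targets at a fixed point $y^\circ$. The function $\ell^{(1)}(y)=1\{y\le y^\circ\}$ gives the distribution function. When $Y_1$ is a log survival time, $\ell^{(2)}(y)=\min\{e^{y-y^\circ},1\}$ gives the restricted mean survival time as a fraction of the horizon $e^{y^\circ}$.

**Theorem 6 (Lower bounds in design G).** *For $m=1,2$ and all large $n$,*

$$R_n(\mathcal G,\ell^{(m)})\ge n^{-1/4}e^{-C\sqrt{\log n}},\qquad R_n(\mathcal G_1,\ell^{(m)})\ge c(\log n)^{-m/2}.$$

*Proof.* We first construct $\psi$. Let

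$$\varphi(z)=\prod_{j\ge1}\Big\{\frac{\sin(zj^{-3/2})}{zj^{-3/2}}\Big\}^2.$$

The inequality $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ gives

$$|\varphi(y+it)|\le\exp\big\{C|t|-2\lfloor(|y|/e)^{2/3}\rfloor\big\}.$$

Let $\psi$ be the density proportional to the convolution of $\varphi$ with $e^{-2|y|^{1/2}}$. It extends to an entire function. Subadditivity of $|y|^{1/2}$ gives

$$\psi(y)\asymp e^{-2|y|^{1/2}},\qquad |\psi(y+it)|\le Ce^{C|t|}\psi(y). \tag{8}$$

In particular, the laws $P_h$ with $h\le3$ satisfy the tail condition.

Three Fourier estimates follow from (8). First, shifting the contour upward without bound gives $\int\psi(y)e^{iky}dy=0$ for large $k$.

Second, shift the contour in $\int\psi(y)e^{iky}\phi_\sigma(s-y)\,dy$ by $i\sigma^2k$, and divide by $(\psi*\phi_\sigma)(s)$. This gives

$$|\mathbb E_{P_1}[e^{ikY_1}\mid S^\circ]|\le Ce^{-\sigma^2k^2/2+C_1k}. \tag{9}$$

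Third, Cauchy's estimates show that every derivative of $\psi$ is integrable. The derivative of order $m-1$ of $\ell^{(m)}\psi$ has a single jump, of size $\psi(y^\circ)$. Integration by parts and the Riemann–Lebesgue lemma give

$$\Big|\int\ell^{(m)}(y)\psi(y)e^{iky}dy\Big|\sim\psi(y^\circ)k^{-m}.$$

For large $k$, we can thus choose a phase $\vartheta$ such that $\chi(y)=\cos(ky+\vartheta)$ satisfies $\int\psi\chi=0$ and $\int\ell^{(m)}\psi\chi\ge ck^{-m}$.

For $\mathcal G$, take $g(s)=\frac12\cos(ks+\vartheta)$, so that (7) applies with $\delta=\frac12e^{-\sigma^2k^2/2}$. By (9),

$$|\mathbb E_{P_1}[h\mid S^\circ]-1|\le Ce^{-\sigma^2k^2+C_1k}.$$

Choose $k>0$ with $\sigma^2k^2-C_1k=\frac12\log n$. Then $k\asymp\sqrt{\log n}$ and $\delta=\frac12n^{-1/4}e^{-C_1k/2}$. Lemma 2 gives the lower bound $c\delta k^{-m}-C\delta^2$, which proves the first claim.

For $\mathcal G_1$, take $h=1+\chi/2$, and choose $k>0$ with $\sigma^2k^2/2-C_1k=\frac12\log n$. By (9) and Lemma 2, the risk is at least $ck^{-m}$. □

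## 6 Conclusion

In the two designs studied here, and under overlap, HSO's representers can be removed without losing identification. Theorems 3 and 5 give the exact minimax rate over $\mathcal F(\kappa)$, with a transition at $\kappa\asymp n^{-1/4}$. Theorems 4 and 6 give the exact exponent $1/4$ over $\mathcal G$ for distribution functions and restricted means. The lower bounds for $\mathcal F_1(\kappa)$ and $\mathcal G_1$ use laws whose odds already factor, so factorization alone cannot replace the opposite calibrator.

This identifying power reflects the strength of the calibration assumption. In design F, it confines the selection rule to a family with finitely many parameters once the kernels are given. Applications should treat it as a substantive model of treatment choice. Our results do not cover general direct effects of the measurements on treatment, and they do not provide confidence intervals.

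## A Proof of Theorem 1(ii)

We use the following standard consequence of the two-constants theorem (Ransford, 1995, Section 4.3). Let $\Omega\subset\mathbb C$ be a domain, and let $E\subset\Omega\cap\mathbb R$ be compact with positive length, hence nonpolar. For each compact $L\subset\Omega$, there are a compact $L'\subset\Omega$ and $\lambda\in(0,1)$ such that every holomorphic $f$ on $\Omega$ satisfies

$$\sup_L|f|\le\big(\sup_E|f|\big)^\lambda\big(\sup_{L'}|f|\big)^{1-\lambda}. \tag{10}$$

Call a sequence $e_m\ge0$ *negligible* if $e_m^{1/m}\to0$. By (10), holomorphic functions that grow at most exponentially in $m$ on compact sets, and are negligible on $E$, are negligible on every compact set.

**Step 1: Entire sections.** Define

$$F_0(z,y)=\int q_0(y,s+\rho y)\phi_\sigma(s-z)\,ds,\qquad F_1(x,\zeta)=\int q_1(x,q)\phi_\sigma(q-\zeta)\,dq.$$

By square integrability, for almost every $y$ there is $x_0$ with $\int q_0(y,s+\rho y)^2\phi_\sigma(s-x_0)\,ds<\infty$. Also,

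$$\int\frac{|\phi_\sigma(s-z)|^2}{\phi_\sigma(s-x_0)}\,ds=e^{|z-x_0|^2/\sigma^2}.$$

The Cauchy–Schwarz inequality shows that $F_0(\cdot,y)$ is entire, and the same argument applies to $F_1(x,\cdot)$. With $A=\sigma^{-2}$, for almost every $y$ and $x$,

$$|F_0(z,y)|\le C_0(y)e^{A|z|^2},\qquad |F_1(x,\zeta)|\le C_1(x)e^{A|\zeta|^2}. \tag{11}$$

We take the least such constants, which are measurable. By (2), $F_0=\omega$ and $F_0F_1=1$ almost everywhere on $\mathbb R^2$.

**Step 2: A joint extension.** Choose a compact set $E'$ of positive length on which $C_0$ is bounded, such that for each $y\in E'$ the last two identities hold for almost every $x$. Let $y_*\in E'$ be a density point of $E'$.

Next choose a compact set $E$ of positive length on which $C_1$ is bounded, such that for each $x\in E$ the identity $F_0F_1=1$ holds at $y_*$ and at almost every $y$. Since $F_0(\cdot,y_*)$ is bounded on $E$, $|F_1(\cdot,y_*)|$ is bounded below there. By (11), the functions $F_1(x,\cdot)$, $x\in E$, are locally equicontinuous. Hence $|F_1|\ge c>0$ on $E\times\Delta$ for some open disc $\Delta$ centered at $y_*$.

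For each $m\ge1$, take quantiles $x_{m0}<\dots<x_{mm}$ in $E$ with $|x_{mi}-x_{mj}|\ge|E|\,|i-j|/m$. Let $\lambda_{mj}$ be their Lagrange polynomials. If $E\subset[-R,R]$ and $|z|\le R$, then

$$\sum_j|\lambda_{mj}(z)|\le\Big(\frac{2Rm}{|E|}\Big)^m\sum_j\frac1{j!(m-j)!}\le\Big(\frac{4eR}{|E|}\Big)^m. \tag{12}$$

The functions

$$H_m(z,\zeta)=\sum_j\lambda_{mj}(z)/F_1(x_{mj},\zeta)$$

are therefore holomorphic on $\mathbb C\times\Delta$ and grow at most exponentially in $m$ on compact sets.

There are only countably many nodes. We can thus choose a compact $E''\subset E'\cap\Delta$ of positive length such that $H_m(\cdot,y)$ interpolates $F_0(\cdot,y)$ at the nodes, for every $m$ and every $y\in E''$.

By (11), the error of the degree-$m$ Taylor polynomial of $F_0(\cdot,y)$ is negligible, uniformly over $|z|\le R$ and $y\in E''$. Interpolation reproduces that polynomial, so (12) shows that $H_m-F_0$ is negligible on the same set.

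Apply (10) in $\zeta$ to $H_{m+1}-H_m$, uniformly over $|z|\le R$. It follows that $H_m$ converges locally uniformly to a holomorphic $H$ on $\mathbb C\times\Delta$, with $H(\cdot,y)=F_0(\cdot,y)$ for $y\in E''$. By the identity theorem,

$$H(x,\zeta)F_1(x,\zeta)=1\qquad(x\in E,\ \zeta\in\Delta). \tag{13}$$

**Step 3: The zeros do not move.** Fix $\zeta_0\in\Delta$, and let $\Omega=\{z:H(z,\zeta_0)\ne0\}$. By (13), $\Omega$ contains $E$. Its complement is therefore discrete, so it is a domain.

Let $t_m(z)$ be the Taylor coefficients of $1/H(z,\cdot)$ at $\zeta_0$. They are holomorphic on $\Omega$, and by Cauchy's estimates they grow at most exponentially on compact subsets. By (11) and (13), they are negligible on $E$. By (10), they are negligible at every $z\in\Omega$.

Thus $\sum_mt_m(z)(\zeta-\zeta_0)^m$ is entire in $\zeta$. Its product with $H(z,\cdot)$ equals one near $\zeta_0$, and hence on $\Delta$. It follows that $H$ has no zero on $\Omega\times\Delta$.

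Since $\zeta_0$ was arbitrary, all the functions $H(\cdot,\zeta)$ have the same zeros. Their multiplicities agree as well, because the argument-principle integral around each zero is continuous in $\zeta$.

Let $a=F_0(\cdot,y')$ for one $y'\in E''$. By Hadamard's theorem, the ratio of two entire functions of order at most two with the same zeros is the exponential of a polynomial of degree at most two. Hence

$$F_0(z,y)=a(z)e^{p_y(z)}\qquad(y\in E''),$$

with $\deg p_y\le2$. We may take $p_y$ real, since both sections are positive almost everywhere on $\mathbb R$.

Interchanging the variables gives a set $\tilde E$ of positive length, a section $w$ of $F_1$, and real polynomials $\tilde p_x$ of degree at most two such that

$$F_1(x,\zeta)=w(\zeta)e^{\tilde p_x(\zeta)}\qquad(x\in\tilde E).$$

**Step 4: A global formula.** For almost every $(x,y)\in\tilde E\times E''$,

$$-\tilde p_x(y)-\log a(x)=p_y(x)+\log w(y).$$

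Choose three values of $y$ at which this holds for almost every $x\in\tilde E$, and interpolate the left side in $y$. It then equals a real polynomial $p(x,y)$, of degree at most two in each variable, for almost every $x\in\tilde E$ and all $y$.

The identity $F_0F_1=1$ and the identity theorem now give, first for almost every $y$ and then for almost every $x$,

$$F_0(z,y)=\frac{a(z)e^{p(z,y)}}{w(y)},\qquad F_1(x,\zeta)=\frac{w(\zeta)e^{-p(x,\zeta)}}{a(x)}\qquad(z,\zeta\in\mathbb C).$$

**Step 5: Removing the interactions.** Let $\alpha(y)$ be the coefficient of $z^2$ in $p(z,y)$. Apply (11) both to $a$ and to $F_0(\cdot,y)$. For almost every $y$, as $r\to\infty$,

$$\log|a(re^{i\vartheta})|\le Ar^2-r^2\max\{\alpha(y)\cos2\vartheta,\,0\}+O(r).$$

The circular mean of the right side is at most $(A-|\alpha(y)|/4)r^2+O(r)$. The circular mean of the left side is finite and nondecreasing in $r$, by Jensen's formula. Hence $|\alpha(y)|\le4A$ for almost every real $y$, so the polynomial $\alpha$ is constant.

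The same argument applies to the coefficient of $\zeta^2$ in $p(x,\zeta)$. Thus $p(x,y)$ is $cxy$ plus additive terms, which we absorb into $a$ and $w$.

Finally, $c(x-x')(y-y')$ is an alternating sum of four values of $\log\omega$. Under overlap it is essentially bounded on $\mathbb R^4$, which forces $c=0$. □

## B Proof of Lemma 1

For each bin $b$, let $W_b=D\,1\{Y\in b\}\,(1,u(S),Z)$. This vector lies in the convex cone

$$\{(x,y,z):x/M\le y\le Mx,\ |z|\le x\}.$$

Put $p_b=PW_b$ and $\hat p_b=\mathbb P_nW_b$, and let $x_b>0$ be the first coordinate of $p_b$. With $\Lambda(x,y,z)=xz/y$ and $\Lambda(0)=0$,

$$\mathbb P_n[DZ/\hat a_\theta(Y)]=\sum_b\Lambda(\hat p_b).$$

We have $\mathbb E[u(S)\mid Y,D=1]=a_\theta(Y)$, and $a_\theta$ is Lipschitz uniformly in $\theta$. Hence $\sum_b\Lambda(p_b)$ is within $C/N$ of $P[DZ/a_\theta(Y)]$.

On the cone, the gradient of $\Lambda$ is bounded, and its Hessian is bounded by $C/x$. Therefore

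$$|\Lambda(\hat p_b)-\Lambda(p_b)-\nabla\Lambda(p_b)\cdot(\hat p_b-p_b)|\le C|\hat p_b-p_b|^2/x_b.$$

This follows from Taylor's theorem when $|\hat p_b-p_b|\le x_b/2$, and from the gradient bound otherwise.

Because $u(S)$ is a bounded combination of $J$ indicators, $\mathbb E\sup_u|\hat p_b-p_b|^2\le Cx_b/n$. The remainders thus contribute at most $CN/n$ in expectation.

The linear terms sum to $(\mathbb P_n-P)f_u$, where $f_u=\sum_b\nabla\Lambda(p_b)\cdot W_b$. Since $\nabla\Lambda(p_b)=\nabla\Lambda(p_b/x_b)$, the functions $f_u$ are bounded and Lipschitz in $u\in[1/M,M]^J$, with constants independent of $n$ and $P$. The bracketing maximal inequality for such classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives $\mathbb E\sup_u|(\mathbb P_n-P)f_u|\le Cn^{-1/2}$.

The total error is at most $C(1/N+N/n+n^{-1/2})\le Cn^{-1/2}$. The control arm is handled by the same argument. □
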